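# Small Pareto Sets Under Contaminated Bandit Feedback: Optimal Output Size and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pareto set identification with contaminated rewards, medians can be learned only up to a bias $D$, and the learner approximates the Pareto set within $2D+\alpha$. We ask what is gained by knowing that at most $s$ of the $K$ arms are Pareto optimal. If $\alpha>2D$, it suffices to return $s$ arms. If $\alpha<2D$, the optimal output size $L$ is $\Theta(\min\{K,sD/\alpha\})$ for $M=2$ objectives, but $\Theta(K)$ for $M\ge3$, already when $s=2$. For $s=1$ we determine it exactly. The output size also governs the sample complexity. For $\alpha<D/2$, the minimax rate against prescient and malicious adversaries is $\Theta(K\alpha^{-2}\log(ML/\delta))$, where $\delta$ is the error probability. With two objectives and an oblivious adversary, the leading term drops to $K\alpha^{-2}\log(s/\delta)$. Thus prescience can cost an unbounded factor in samples, although it leaves the bias unchanged.

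## 1 Introduction

Pareto set identification (PSI) in multi-objective multi-armed bandits is a screening problem. The learner samples $K$ arms with $M$-dimensional rewards and passes a shortlist to a decision maker. Both the number of samples and the length of the list are costs.

With one objective and clean rewards, a short list saves samples. One near-optimal arm can be found with $O(K\alpha^{-2}\log(1/\delta))$ pulls (Even-Dar et al., 2006), and the rate for the top $s$ arms is $K\alpha^{-2}\log(s/\delta)$ (Kalyanakrishnan et al., 2012). The upper bounds for PSI of Auer et al. (2016) and Kone et al. (2023) contain $\log K$ instead. Kone et al. allow a Pareto optimal arm to be replaced by a nearby arm, and leave open how much this helps. For such approximate covers, Ararat and Tekin (2023) prove a lower bound of order $K\alpha^{-2}\log(1/\delta)$.

Altschuler et al. (2019) study best arm identification when each reward is replaced, with probability $\epsilon$, by an arbitrary value. They consider oblivious, prescient and malicious adversaries, and obtain the same bounds for the first two. They also note that median elimination does not carry over, because the bias can be incurred again in every round. Korkmaz et al. (2022) extend this model to PSI. Their algorithm R-PSI uses $O(K\alpha^{-2}\log(MK/(\delta\alpha)))$ samples and may return all $K$ arms, however small the Pareto set is.

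### 1.1 Contribution and Comparison with Related Works

We ask: *if the Pareto set is small, can a robust learner return few arms and avoid the factor $\log K$?* Table 1 gives the answer for $s\ge2$.

**Table 1:** Comparison with related work. Here $q=\lfloor 2D/\alpha\rfloor+1$. Our entries have matching lower bounds.

| Work | Setting | Arms returned | Samples, in units of $K\alpha^{-2}$ |
|---|---|---|---|
| Kone et al. | no adversary | up to $K$ | $O(\log(\frac{MK}{\delta}\log\frac1\alpha))$ |
| Korkmaz et al. | all adversaries | up to $K$ | $O(\log\frac{MK}{\delta\alpha})$ |
| Ours | $\alpha\ge3D$, including $\epsilon=0$ | $s$ | $\Theta(\log\frac{Ms}\delta)$ |
| Ours | $\alpha<2D$, $M=2$, oblivious | $\Theta(\min\{K,sq\})$ | $\Theta(\log\frac s\delta)$, if $\log K=O(\alpha^{-2})$ |
| Ours | $\alpha<2D$, $M=2$, prescient or malicious | $\Theta(\min\{K,sq\})$ | $\Theta(\log\frac{\min\{K,sq\}}\delta)$ |
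| Ours | $\alpha<2D$, $M\ge3$, all adversaries | $\Theta(K)$ | $\Theta(\log\frac{MK}\delta)$ |

- We determine the optimal output size, exactly when $s=1$ or $\alpha>2D$, and within a constant factor otherwise (Theorem 1).
- We show that its logarithm gives the minimax sample complexity. The algorithm never eliminates an arm, so the bias does not accumulate (Theorem 2).
- We separate oblivious from prescient adversaries for two objectives (Theorem 3).

The closest analogue of Theorem 1 is in deterministic optimization. Given an approximate oracle, a Pareto cover of near-minimum size can be computed for two objectives. For three objectives this is impossible at the same tolerance, but possible if the tolerance is doubled (Vassilvitskii and Yannakakis, 2005; see also Diakonikolas and Yannakakis, 2009). The obstacle there is the running time of a precise oracle, whereas ours persists with unlimited data.

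We borrow grid covers from Papadimitriou and Yannakakis (2000), and the interval structure of planar covers from the same literature. Our first algorithm resembles the explore-first greedy procedure of Li et al. (2023), which treats one objective and clean rewards. Returning a random iterate is the standard online-to-batch device.

### 1.2 Organization

Sections 2 and 3 give the notation and the problem. Section 4 describes the algorithms, Section 5 states the results, and Section 6 concludes. All proofs are in the appendix.

## 2 Notation

Let $[n]=\{1,\dots,n\}$. Coordinates are written as superscripts. We write $x\preceq y$ if $x^d\le y^d$ for all $d$, and $x\prec y$ if also $x\ne y$. A scalar added to a vector is added to every coordinate. The left and right quantile functions of a cdf $F$ are $Q_{L,F}$ and $Q_{R,F}$.

Let $W(q,M)$ be the size of a largest antichain in $\{0,\dots,q-1\}^M$. This grid is a union of $q^{M-1}$ chains, and also of at most $Mq$ antichains (the level sets of the coordinate sum). Hence $q^{M-1}/M\le W(q,M)\le q^{M-1}$, and

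$$W(r,M)\le (M\,W(q,M))^k\quad\text{whenever } r\le q^k. \tag{1}$$

Note that $W(q,2)=q$.

## 3 Problem Formulation

Let $K,M\ge2$. The $n$-th pull of arm $i$ reveals

$$\tilde Y^d_{i,n}=(1-B^d_{i,n})Y^d_{i,n}+B^d_{i,n}Z^d_{i,n},\qquad d\in[M],$$

where $Y^d_{i,n}\sim F_i^d$ and $B^d_{i,n}\sim\mathrm{Ber}(\epsilon)$. The pairs of vectors $(Y_{i,n},B_{i,n})$ are independent across $(i,n)$. The objectives within a pull may be dependent. The learner's internal randomness is independent of all these variables.

Let $m_i$ be the vector of medians of arm $i$, and let $P^*=\{i:\nexists j,\ m_i\prec m_j\}$. The learner is given $s\in[K]$ such that $|P^*|\le s$.

### 3.1 Adversarial Contamination Models

We use the three adversaries of Altschuler et al. and Korkmaz et al.

*Oblivious adversary:* The triples $(Y_{i,n},B_{i,n},Z_{i,n})$ are independent across $(i,n)$, and $B^d_{i,n}$ is independent of $Y^d_{i,n}$. The law of $Z_{i,n}$ may change with $n$.

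*Prescient adversary:* $B^d_{i,n}$ is independent of $Y^d_{i,n}$, but the $Z$'s may depend on all the $Y$'s and $B$'s. Since $n$ counts the pulls of one arm, this adversary knows what each arm will yield next.

*Malicious adversary:* This is a prescient adversary that may also couple $B_{i,n}$ with $Y_{i,n}$.

### 3.2 Unavoidable Bias and Median Concentration

Fix $\bar t\in(0,1/2)$. We assume that each $F=F_i^d$ has a unique median $m$ and satisfies

$$F(x')-F(x)\ge x'-x\quad\text{for } x\le x' \text{ in } J_F:=[Q_{L,F}(\tfrac12-\bar t),\,Q_{R,F}(\tfrac12+\bar t)].$$

This is the slope condition behind Corollary 2 of Korkmaz et al., rescaled so that their function $R$ is $R(t)=t$. It implies

$$\mathbb P(Y>m+t)\le\tfrac12-t,\qquad \mathbb P(Y<m-t)\le\tfrac12-t\qquad(0\le t\le\bar t). \tag{2}$$

The unavoidable bias is $D=\epsilon/(2(1-\epsilon))$ for oblivious and prescient adversaries, and $D=\epsilon$ for malicious ones. We assume $D<\bar t$.

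Let $\hat m_{i,n}$ be the coordinatewise median of the first $n$ observations of arm $i$. The next lemma is a time-uniform form of Lemmas 7 and 8 of Altschuler et al.

**Lemma 1.** For every adversary, every $0<a\le\bar t-D$ and every $n_0\ge1$,
$$\mathbb P\big(\exists n\ge n_0:\|\hat m_{i,n}-m_i\|_\infty>D+a\big)\le2Me^{-n_0a^2/2}.$$

Under an oblivious adversary, the sample median also concentrates around a deterministic point.

**Lemma 2.** Suppose the adversary is oblivious. Let $x$ be the median, in objective $d$, of a fixed block of $n$ pulls of arm $i$. There is a deterministic $z$ with $|z-m_i^d|\le D$ such that $\mathbb P(|x-z|>b)\le2e^{-nb^2/2}$ for all $0<b\le\bar t-D$.

### 3.3 Pareto Accuracy

**Definition 1.** Arm $i$ is *accurate* if $\min_d(m_j^d-m_i^d)\le2D+\alpha$ for all $j\in P^*$, or equivalently for all $j\in[K]$. It *covers* arm $j$ if $m_j\preceq m_i+2D+\alpha$. A set $P$ is *correct* if its arms are accurate and every $j\in P^*$ is covered by one of them. An algorithm is *$\delta$-correct* if it returns a correct set with probability at least $1-\delta$, for every instance with $|P^*|\le s$ and every adversary of the given type.

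**Remark 1.** Korkmaz et al. require coverage within $2D$. We allow $2D+\alpha$, which is the usual approximate cover when $\epsilon=0$. Our lower bounds therefore apply to their criterion as well. Some slack is necessary for short lists. Without it, if $D>0$, the cluster construction of Appendix A.5 with a fine spacing forces $\mathbb E|P|\ge(1-\delta)K$ even for $s=1$ and $M=2$.

Throughout, $\delta\le1/100$ and $0<\alpha\le\min\{\bar t-D,(1/2-\bar t)/12\}$. To avoid boundary cases, we assume that $2D/\alpha$ is not a positive integer, and we set $q=\lfloor2D/\alpha\rfloor+1$. Thus $q=1$ exactly when $\alpha>2D$.

Let $N$ be the number of pulls. Let $N^*$ be the infimum, over $\delta$-correct algorithms, of the worst-case value of $\mathbb EN$. The constants $c,C>0$, and those hidden in $O$ and $\Theta$ in the theorems, depend only on $\bar t$.

## 4 Robust Learning Algorithms

### 4.1 Arbitrary Adversaries

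Fix an integer $r>2D/\alpha$ and put

$$a=\frac{r\alpha-2D}{2r+2},\qquad u=\alpha-2a,\qquad v=2D+2a.$$

Then $u>0$, $v=ru$ and $u+v=2D+\alpha$. Given estimates $x=(x_1,\dots,x_K)$, call arm $i$ *valid* if $\|x_i-m_i\|_\infty\le D+a$.

Making all arms valid at once costs a factor $\log K$. Instead, we propose an output together with an arm that is likely to be invalid if the output is wrong.

**Definition 2.** A *selector of index $\Lambda$* is a randomized map from $x$ to a set $P$ and an arm $I$ with the following property. For all $m$ with $|P^*|\le s$, and all $x$ for which the arms of $P^*$ are valid,
$$\mathbb P(P\text{ is not correct})\le\delta/2+\Lambda\,\mathbb P(I\text{ is invalid}).$$

**Algorithm 1 (Probe and Stop).** The input is a selector of index $\Lambda$.

1. Pull each arm $n_0=\lceil2a^{-2}\log(4M(s+\Lambda)/\delta)\rceil$ times.
2. Draw $t^*$ uniformly from $[Kn_0]$.
3. For $t=1,2,\dots$, apply the selector to the current empirical medians to obtain $(P_t,I_t)$. If $t=t^*$, return $P_t$. Otherwise pull $I_t$ once.

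### 4.2 Two Objectives and an Oblivious Adversary

Our second algorithm uses the fact that each row and column of a planar grid is totally ordered. It trusts only a few random estimates from each crowded line.

**Algorithm 2 (Line Elimination).** Set $a=\alpha/3$ and $S=[K]$. In phases $t=1,2,\dots$, while $S\neq\emptyset$:

1. Pull each $i\in S$ another $n_t$ times, where
$$n_t=\left\lceil\frac2{a^2}\log\frac{2^{t+11}s}\delta+\frac2{(\bar t-D)^2}\log\frac{2^{t+3}K}\delta\right\rceil.$$
Let $x_i$ be the median of the new observations, and let $c_i=\lfloor x_i/a\rfloor\in\mathbb Z^2$ be its cell.
2. For $d\in\{1,2\}$ and $k\in\mathbb Z$, let $w^d(k)=\sum_{i\in S}2^{-|c_i^d-k|}$.
3. Independently for each $i\in S$, *record* $(i,c_i)$ with probability $\min\{1,12/\max_d w^d(c_i^d)\}$.
4. Remove from $S$ every $i$ with $c_i\preceq c$ for some recorded cell $c$.

Return the recorded arms whose cells are maximal among all recorded cells.

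## 5 Accuracy and Sample Complexity Analysis

### 5.1 Selectors and Random Stopping

Each invalid estimate is replaced as soon as its arm is pulled, and there are few invalid estimates in total. A random step is therefore unlikely to pull an invalid arm.

**Lemma 3.** Algorithm 1 is $\delta$-correct against all three adversaries and makes at most $2Kn_0$ pulls.

**Lemma 4.** There are selectors with the following output sizes and indices.

| | Condition | Bound on $\lvert P\rvert$ | $\Lambda$ |
|---|---|---|---|
| (i) | none | $K$ | $K$ |
| (ii) | $r=1$ | $s$ | $2s/\delta$ |
| (iii) | $s=1$ | $W(r,M)$ | $W(r,M)+M$ |
| (iv) | $M=2$ | $2sr$ | $2sr+1$ |

### 5.2 Main Results

Define

$$L=\begin{cases}s&\text{if } q=1,\\ \min\{K,W(q,M)\}&\text{if } q\ge2,\ s=1,\\ \min\{K,sq\}&\text{if } q\ge2,\ s\ge2,\ M=2,\\ K&\text{if } q\ge2,\ s\ge2,\ M\ge3.\end{cases}$$

**Theorem 1 (Output size).** The following hold for each of the three adversaries.

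(a) Every $\delta$-correct algorithm has $\mathbb E|P|\ge(1-\delta)L$ on some instance, with $\lfloor K/2\rfloor$ in place of $L$ in the fourth case.

(b) Some $\delta$-correct algorithm always returns at most $L$ arms, with $2L$ in place of $L$ in the third case.

The tolerance $2D+\alpha=4D$ is therefore a sharp threshold. With three objectives and at most two Pareto optimal arms, two arms suffice above it, and about half of all arms are needed below it. If one arm dominates all others in ten objectives, one arm suffices above the threshold. Just below it, the optimal size is $W(2,10)=252$ for large $K$.

**Theorem 2 (Sample complexity).** Suppose that $s\ge2$ and $\alpha\notin[2D,3D)$, or that $s=1$ and $\alpha<D/2$. Against prescient and malicious adversaries,
$$N^*=\Theta\left(\frac K{\alpha^2}\log\frac{ML}\delta\right).$$
The same holds against oblivious adversaries if, in addition, $s\ge2$ and either $M\ge3$ or $\alpha\ge3D$. For $s\ge2$, Algorithm 1 attains this rate while returning at most $4L$ arms.

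**Theorem 3 (Two objectives, oblivious adversary).** For $M=2$, an oblivious adversary and every $s$,
$$c\,\frac K{\alpha^2}\log\frac s\delta\ \le\ N^*\ \le\ C\left(\frac K{\alpha^2}\log\frac s\delta+\frac{K\log K}{(\bar t-D)^2}\right).$$

The last term does not depend on $\alpha$, and R-PSI pays it in its initial phase. It is absorbed by the first term when $\log K\le(\bar t-D)^2/\alpha^2$.

**Remark 2.** Fix $\epsilon>0$, $s$ and $\delta$. Take $M=2$ and $K=q$, and let $\alpha\to0$. Then $N^*=\Theta(K\alpha^{-2})$ for oblivious adversaries and $N^*=\Theta(K\alpha^{-2}\log K)$ for prescient ones. The two problems have the same bias and the same success criterion.

## 6 Conclusion

At tolerances below $4D$, a small Pareto set gives a shorter list and fewer samples for two objectives. For three or more objectives, it gives neither once two arms may be Pareto optimal.

Our sample complexity results leave some cases open. They do not give the rate for $2D<\alpha<3D$ in general. For $s=1$, they omit $\alpha>D/2$ and oblivious adversaries, except where Theorem 3 applies. We do not show that the additive term in Theorem 3 is necessary, and we do not bound the output size of Algorithm 2. Finally, both algorithms need $s$, and selector (ii) solves a game with up to $K^s$ rows.

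## A Appendix

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $\xi_n$ indicate that $B^d_{i,n}=1$ or $Y^d_{i,n}>m_i^d+D+a$. These variables are independent. By (2), their mean is at most
$$\epsilon+(1-\epsilon)(\tfrac12-D-a)=\tfrac12-(1-\epsilon)a$$
for the first two adversaries, and at most $\epsilon+\frac12-D-a=\frac12-a$ for the third. Both bounds are at most $\frac12-\frac a2$.

Hoeffding's lemma now shows that $\exp(2a\sum_{l\le n}(\xi_l-\frac12)+na^2/2)$ is a supermartingale. If $\hat m^d_{i,n}>m_i^d+D+a$, then $\sum_{l\le n}\xi_l\ge n/2$. By Ville's inequality, this happens for some $n\ge n_0$ with probability at most $e^{-n_0a^2/2}$. The lower tail is symmetric. Sum over the $2M$ tails. ∎

*Lemma 2.* Let $\bar F=(1-\epsilon)F+\epsilon\bar G$ be the average cdf of the observations, and let $z=Q_{L,\bar F}(\frac12)$. We have
$$(1-\epsilon)(\tfrac12+D)=\tfrac12=\epsilon+(1-\epsilon)(\tfrac12-D).$$
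Since $D<\bar t$, this gives $z\in J_F$. Together with (2), it gives $|z-m_i^d|\le D$.

If $z+b\in J_F$, the slope condition gives $\bar F(z+b)\ge\frac12+(1-\epsilon)b$. Otherwise $\bar F(z+b)\ge(1-\epsilon)(\frac12+\bar t)$, which gives the same bound.

If $z-b\in J_F$, the slope condition and $\bar F(z-)\le\frac12$ give $\bar F(z-b)\le\frac12-(1-\epsilon)b$. Otherwise $\bar F(z-b)\le\epsilon+(1-\epsilon)(\frac12-\bar t)$, which again gives the same bound.

The observations are independent and $1-\epsilon\ge\frac12$, so Hoeffding's inequality completes the proof. ∎

### A.2 Proof of Lemma 3

Let $\eta=2Me^{-n_0a^2/2}\le\delta/(2(s+\Lambda))$. For the analysis, run the loop for all $Kn_0$ steps and draw $t^*$ afterwards. By Lemma 1, all Pareto optimal arms stay valid with probability at least $1-s\eta$. Applying Definition 2 conditionally on the estimates at step $t$ gives
$$\mathbb P(P_t\text{ is not correct})\le s\eta+\delta/2+\Lambda\,\mathbb P(I_t\text{ is invalid}).$$

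For each pair $(i,n)$, there is at most one step at which $I_t=i$ and arm $i$ has $n$ observations. Therefore
$$\sum_{t=1}^{Kn_0}\mathbb P(I_t\text{ is invalid})\le K\sum_{n\ge n_0}2Me^{-na^2/2}\le\frac{4K\eta}{a^2}\le Kn_0\eta.$$
Averaging over $t^*$ bounds the error probability by $(s+\Lambda)\eta+\delta/2\le\delta$. ∎

### A.3 Proof of Lemma 4 and the Upper Bounds in Theorems 1 and 2

Assume that the arms of $P^*$ are valid. Call $i$ *maximal* if there is no $k$ with $x_i\prec x_k$. For a valid arm $i$, the definitions give three facts.

- **(F1)** If $i$ is maximal, it is accurate. Indeed, each $j\in P^*$ has a coordinate with $x_j^d\le x_i^d$, and there $m_j^d-m_i^d\le v$.
- **(F2)** If $j\in P^*$ and $x_j\preceq x_i+u$, then $i$ covers $j$.
- **(F3)** There is $j\in P^*$ with $x_i\preceq x_j+v$. Any $j\in P^*$ with $m_i\preceq m_j$ will do.

We also use that if $I$ is uniform on a set of at most $\Lambda$ arms, then this set contains an invalid arm with probability at most $\Lambda\,\mathbb P(I\text{ is invalid})$.

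*(i)* Let $P$ be the set of maximal arms, and let $I$ be uniform on $P$. If all arms of $P$ are valid, then $P$ is correct by (F1) and (F2).

*(ii)* Here $u=v$. Say that $P$ *misses* $i$ if no $k\in P$ has $x_i\preceq x_k+u$. Consider the zero-sum game in which one player picks a nonempty set $P$ of at most $s$ maximal arms and the other picks an arm $i$. The first player pays 1 if $P$ misses $i$.

If the value is at most $\delta/(2s)$, draw $P$ from the first player's optimal strategy and draw $I$ uniformly from $P$. With probability at least $1-\delta/2$, no Pareto optimal arm is missed. In that case $P$ is correct unless it contains an invalid arm.

Otherwise, let $P=\emptyset$ and draw $I$ from the second player's optimal strategy. For each $j\in P^*$, choose a maximal arm whose estimate is at least $x_j$ in every coordinate. By (F3), the chosen set misses only invalid arms. It misses $I$ with probability greater than $\delta/(2s)$, so $\Lambda\,\mathbb P(I\text{ is invalid})>1$.

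*(iii)* For each $d$, choose a *leader* attaining $\bar x^d=\max_ix_i^d$. Partition the box $\bar x-[0,v]^M$ into $r^M$ cells of side $u$. Among the cells containing an estimate, take the maximal ones in the product order. From each, put into $P$ an arm that is maximal within that cell. These cells form an antichain, so $|P|\le W(r,M)$.

An estimate dominating a chosen one would lie in the box, and hence in the same cell. So the arms of $P$ are maximal.

Let $I$ be uniform on $P$ together with the leaders, and suppose all these arms are valid. By (F3), the unique Pareto optimal arm $j$ satisfies $\bar x\preceq x_j+v$, so $x_j$ is in the box. Its cell lies weakly below a chosen cell, so $x_j\preceq x_i+u$ for some $i\in P$. Thus $P$ is correct.

*(iv)* Sort the maximal arms by their first coordinate, so that the second coordinate is nonincreasing. For each maximal $i$, the maximal arms $k$ with $x_i\preceq x_k+u$ form an interval containing $i$. For a finite family of intervals, the minimum size of a hitting set equals the maximum number of pairwise disjoint members.

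If at most $2sr$ arms hit all the intervals, let $P$ be these arms and let $I$ be uniform on $P$. Every estimate lies weakly below a maximal one, so $P$ is correct if its arms are valid.

Otherwise, choose $2sr+1$ maximal arms with disjoint intervals. Let $I$ be uniform on them, and let $P=\emptyset$. Any two of their estimates differ by more than $u$ in both coordinates. By (F3) and maximality, each valid arm $i$ among them has
$$x_i^d\in[x_j^d,\ x_j^d+ru]\quad\text{for some } j\in P^*,\ d\in\{1,2\}.$$
Each pair $(j,d)$ accounts for at most $r$ arms. Hence one of the $2sr+1$ arms is invalid, and $\Lambda\,\mathbb P(I\text{ is invalid})\ge1$. ∎

Theorem 1(b) follows from Lemmas 3 and 4 with $r=q$.

For the upper bound in Theorem 2, take $r=1$ and selector (ii) if $\alpha\ge3D$. Then $a\ge\alpha/12$. If $\alpha<2D$, take $r=2q\le q^2$, so that $a\ge\alpha/6$, and use the applicable selector of smallest index. By (1), $\log(M(s+\Lambda)/\delta)=O(\log(ML/\delta))$ in all cases. For $s\ge2$, the output has at most $4L$ arms. ∎

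### A.4 A Family of Hard Instances

Let $\gamma=(\frac12-\bar t)/3$ and $t'=\bar t+\gamma$. For $|\theta|<\gamma$, let $F_{y,\theta}$ have density 1 on $[y-t',y+t']$ and atoms of mass $2\gamma\pm\theta$ at $\pm A$. Here $A$ is so large that all intervals used below lie inside $(-A,A)$. This law satisfies the slope condition and has median $y+\theta$.

We give each pull a *type* in $\{-,0,+\}$, determined by $(Y,B)$, and denote its law by $\pi_\theta$. For $|x-y|\le D$, the adversary can *display the pull at $x$*. This means that types $\pm$ are observed as $\pm A$, and that given type 0 the observation is uniform on $[x-w,x+w]$. The constructions are as follows.

- *Oblivious or prescient adversary.* Let $w=t'+D$. The type is $\pm$ if $B=0$ and $Y=\pm A$, and is 0 otherwise. Draw $Z$ uniformly from $[x-w,x+w]\setminus[y-t',y+t']$. This set has length $2D=\epsilon/(1-\epsilon)$, so the observation has density $1-\epsilon$ throughout $[x-w,x+w]$.
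- *Malicious adversary.* Let $w=t'$. The type is $\pm$ if $Y=\pm A$, and is 0 otherwise. For $x\ge y$, let $B$ indicate that $Y\in[y-t',y-t'+D]$. Put $Z=Y+2t'$ if $Y<x-t'$, and $Z=Y$ otherwise. The case $x\le y$ is symmetric.

In both cases the observed law does not depend on $y$. The pair $(Y,B)$ is the same for all $x\in[y,y+D]$. Moreover, $\pi_\theta(0)$ is constant and $\pi_\theta(\pm)$ is proportional to $2\gamma\pm\theta$, so

$$\chi^2(\pi_\theta\,\|\,\pi_{\theta'})\le2(\theta-\theta')^2/\gamma. \tag{3}$$

**Lemma 5.** Let $0\le\theta_0\le D$ with $\theta_0<\gamma$. There is a single law $H$ that the adversary can produce from every $F_{y,\theta}$ with $y\in[-D,0]$ and $\theta\in[-\theta_0,0]$.

*Proof.* The smallest measure $\nu$ lying above all these laws has mass at most $1+D+\theta_0\le1+2D$. For the first two adversaries, $1+2D=1/(1-\epsilon)$. Hence $H=\nu/\nu(\mathbb R)$ satisfies $H\ge(1-\epsilon)F_{y,\theta}$, as required.

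For the malicious adversary, $H=F_{-D/2,-\theta_0/2}$ is within total variation distance $D=\epsilon$ of each law. Use a maximal coupling, and enlarge the event of disagreement to have probability $\epsilon$. ∎

We apply these constructions independently in each objective. For vectors $x$ and $\theta$, an arm is *shown at $(x,\theta)$* if it has parameter $\theta$ and every pull is displayed at $x$. Its *apparent median* is $z=x+\theta$. It may be *high*, with true median $z+D$, or *low*, with true median $z-D$. This choice does not affect the law of the observations. If $j$ is high and $i$ is low, then:

- $i$ does not cover $j$ if $z_j^d-z_i^d>\alpha$ for some $d$;
- $i$ is inaccurate if $z_j^d-z_i^d>\alpha$ for all $d$;
- $j$ dominates $i$ if $z_i\prec z_j+2D$.

Below, $\alpha'\in(\alpha,2\alpha)$ is sufficiently close to $\alpha$. In particular $2\alpha'<\gamma$, and $(q-1)\alpha'<2D$ if $q\ge2$. Arms are low unless declared high, and unused arms are placed far below all others. Duplicating an objective extends any lower bound to larger $M$.

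### A.5 Proof of Theorem 1(a)

Take $\theta=0$. A *cluster* is a set of arms whose apparent medians are $\alpha'$ times a largest antichain of $\{0,\dots,q-1\}^M$.

In the second case of the definition of $L$, use one cluster. In the first and third cases, take $M=2$ and use $s$ clusters, translated by distinct multiples of $(10,-10)$. Keep $L$ of these arms.

Given a kept arm $j$, make one arm of each nonempty cluster high, including $j$. Each high arm dominates the rest of its cluster, so $|P^*|\le s$. No other arm covers $j$, so $j\in P^*$ and $\mathbb P(j\in P)\ge1-\delta$. The law of $P$ is the same for all these choices. Summing over $j$ gives $\mathbb E|P|\ge(1-\delta)L$.

In the fourth case, take $M=3$ and $n=\lfloor K/2\rfloor$ pairs of arms. Pair $k$ has apparent medians

$$z_{a_k}=(0,0,0),\qquad z_{b_k}=(-10k,\,-10(n+1-k),\,\alpha'). \tag{4}$$

Make $a_k$ and $b_k$ high. Since $\alpha'<2D$, arm $a_k$ dominates every low arm, and $P^*=\{a_k,b_k\}$. For $l\ne k$, arm $a_l$ fails to cover $b_k$ in the third objective, and arm $b_l$ fails in one of the first two. So $P$ meets pair $k$ with probability at least $1-\delta$. Sum over $k$. ∎

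### A.6 Lower Bounds in Theorems 2 and 3

**Lemma 6.** Let $M\le3$, and let every arm be shown at some $(x,\theta)$. Consider $n$ disjoint *units* of at most two arms each. Independently, each unit is *altered* with probability $\rho\le\frac12$ and is *plain* otherwise. Alteration changes $\theta$ for the arms of that unit by at most $2\alpha'$ per coordinate.

Let $G_k$ be an event determined by $P$ and the states of the units other than $k$. Suppose that $\mathbb P(G_k\mid k\text{ plain})\ge\frac12$. Suppose also that the events $G_k\cap\{k\text{ altered}\}$ are disjoint and have total probability at most $\delta$. Then
$$\mathbb EN\ge c\,n\,\alpha^{-2}\log\frac{\rho n}{16\delta}.$$

*Proof.* Let $T=\lfloor8\,\mathbb EN/n\rfloor$. Let $G_k'$ be the event that $G_k$ occurs and unit $k$ is pulled at most $T$ times. By Markov's inequality, the average over $k$ of $\mathbb P(G_k'\mid k\text{ plain})$ is at least
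$$\frac12-\frac{2\,\mathbb EN}{n(T+1)}\ge\frac14.$$

The event $G_k'$ involves only the first $T$ observations of each arm in unit $k$. By (3), their likelihood ratio has second moment at most $(1+8\alpha'^2/\gamma)^{6T}\le e^{CT\alpha^2}$. The Cauchy–Schwarz inequality gives
$$\mathbb P(G_k'\mid k\text{ altered})\ge e^{-CT\alpha^2}\,\mathbb P(G_k'\mid k\text{ plain})^2.$$
Summing over $k$ and using convexity, we obtain $\delta\ge\rho ne^{-CT\alpha^2}/16$. Solve for $T$. ∎

**Lemma 7.** We have $N^*\ge cK\alpha^{-2}\lambda$ for each of the following values of $\lambda$:

(a) $\log(s/\delta)$, always;

(b) $\log M$, if $s\ge2$ or $\alpha<2D$;

(c) $\log K$, if $s\ge2$, $M\ge3$ and $\alpha<2D$;

(d) $\log\min\{K,W(q,M)\}$, if $\alpha<D/2$ and the adversary is prescient or malicious.

Part (a) is the lower bound in Theorem 3. Taking the largest applicable bound gives the lower bound in Theorem 2. For $M=2$, this uses $L\le s\min\{K,q\}$, together with $q\le4$ when $\alpha>D/2$.

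*Proof of (a).* Take $M=2$ and $s'=\min\{s,\lfloor K/2\rfloor\}$ groups, displayed at distinct multiples of $(10,-10)$. Each group has a *reference* arm with $\theta=0$ and $g=\lfloor K/s'\rfloor-1$ single-arm units. A unit has $\theta=-\alpha'$ in both coordinates if plain, and $\theta=\alpha'$ if altered.

To break ties, shift the arms along $(1,1)$ by distinct amounts in $[0,\alpha'-\alpha)$. Make the apparently best arm of each group high. Then $|P^*|\le s$. A correct set contains a group's reference exactly when that group has no altered arm.

Let $\rho=1/(4g)$. Let $G_k$ be the event that both of the following hold:

- no other unit in the group of $k$ is altered;
- the returned references are exactly those of the groups with no altered unit other than $k$.

Then $\mathbb P(G_k\mid k\text{ plain})\ge\frac34-\delta$. On $G_k\cap\{k\text{ altered}\}$, exactly one reference is wrongly returned, and $k$ is the only altered unit in its group. These events are therefore disjoint, and each implies an error. Apply Lemma 6 with $n=s'g\ge K/3$ and $\rho n=s'/4$, using $s'\ge s/3$ and $\delta\le1/100$. ∎

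*Proof of (b).* Display all arms at 0. In the base instance, arm 1 is high with $\theta=0$, and every other arm has $\theta=-\alpha'$ in all coordinates. Every arm $i\ne1$ is inaccurate.

In alternative $(i,d)$, change $\theta_i^d$ to $\alpha'$ and make $i$ the only high arm. No other arm covers $i$. Also $P^*\subseteq\{1,i\}$, with $P^*=\{i\}$ if $\alpha<2D$.

Fix $i$ and consider its first $T$ observations. Under the base instance, the $M$ likelihood ratios of the alternatives are independent. They have mean 1 and second moment at most $e^{CT\alpha^2}$. For $T=\lfloor\log M/(C\alpha^2)\rfloor$, their average has variance at most 1. So the mixture of the alternatives is within total variation distance $\frac12$ of the base law.

In the base instance, it follows that $i$ is omitted after at most $T$ pulls with probability at most $\frac12+\delta$. Hence $i$ is pulled more than $T$ times with probability at least $\frac12-2\delta$. Sum over $i$. ∎

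*Proof of (c).* By (a), we may assume $K\ge3$. Use $n=\lfloor(K-1)/2\rfloor$ pairs as in (4) as the units, and add an arm $a_0$ with apparent median 0. Alteration sets $\theta=-2\alpha'$ in all coordinates. Let $\rho=\frac12$.

If only $a_0$ is high, it dominates all other arms, and every altered arm is inaccurate. So $P$ meets an altered pair with probability at most $\delta$. If pair $k$ is plain, making it high shows, as in A.5, that $P$ meets it with probability at least $1-\delta$. Given the states, these instances have the same law of observations.

Apply Lemma 6, where $G_k$ is the event that $P$ meets pair $k$ and no other altered pair. ∎

*Proof of (d).* The idea is to hide each possible Pareto optimal arm among decoys that imitate it for a long time.

Let $q'=\lceil D/(2\alpha)\rceil\ge2$, and choose $\alpha'$ so that $2\alpha'(q'-1)<D$. Put $n=\min\{W(q',M),\lfloor K/512\rfloor\}$. We have $q\le4q'\le q'^3$. By (1) and parts (a) and (b), it suffices to prove $N^*\ge cK\alpha^{-2}\log n$ for $n\ge65$.

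Scaling an antichain by $2\alpha'$ gives *sites* $x_1,\dots,x_n\in[0,D]^M$. For all $k\ne l$, some coordinate has $x_k^d-x_l^d\ge2\alpha'$. Let $x_0=0$ and $\theta_1=(-2\alpha',-2\alpha',0,\dots,0)$.

Site $k$ has a *champion* $j_k$ shown at $(x_k,0)$ and a *guard* shown at $(x_k,\theta_1+\alpha')$. These $2n$ arms get uniformly random distinct indices. The other $K-2n$ arms are *decoys*.

Let $\mu_0$ and $\mu_1$ be the laws of the array $\tau$ of types in $T$ pulls, under $\theta=0$ and $\theta=\theta_1$ respectively. By (3), $\mathbb E_{\mu_0}[\mu_0/\mu_1]\le e^{CT\alpha^2}$. Take
$$T=\left\lfloor\frac{\log(n-1)}{2C\alpha^2}\right\rfloor,\qquad E=\{\tau:\mu_0(\tau)\le(n-1)\mu_1(\tau)\}.$$
Markov's inequality gives $\mu_0(E)\ge1-(n-1)^{-1/2}\ge7/8$.

*Step 1: $n$ indistinguishable scenarios.* In scenario $k$, the decoys are generated independently. The adversary reads the array $\tau$ of a decoy's first $T$ pulls and gives it a label, as follows.

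- With probability $\frac12$, the decoy is *bad* and has rewards $F_{x_k-D,\theta_1}$. It gets label $k$ with probability $\mathbf 1_E(\tau)\mu_0(\tau)/((n-1)\mu_1(\tau))$, and label 0 otherwise.
- With probability $\frac12$, it has rewards $F_{x_l-D,0}$ for a uniformly random $l\in[n]\setminus\{k\}$. It gets label $l$ if $\tau\in E$, and label 0 otherwise.

A decoy with label $l$ has its first $T$ pulls displayed at $x_l$. Both possible display points of a decoy lie in $[y,y+D]$, where $y$ is its location parameter. So the label does not affect $(Y,B)$. All later observations of a decoy have independent coordinates of law $H$, from Lemma 5 with $\theta_0=2\alpha'$.

The array $\tau$ has law $(\mu_0+\mu_1)/2$. For every $l\in[n]$, including $l=k$,
$$\mathbb P(\text{label}=l,\ \text{types}=\tau)=\frac{\mathbf 1_E(\tau)\,\mu_0(\tau)}{2(n-1)}.$$
The label and the types determine the law of the observations. Hence the joint law of indices, labels and observations is the same in all scenarios. Call it $\mathbb P$.

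*Step 2: each champion must be singled out.* In scenario $k$, make either the champion or the guard of site $k$ high. The high arm has all medians at least $D-\alpha'>\alpha'$, and every other arm has all medians at most $\alpha'$. So $|P^*|=1$.

If the champion is high, no other arm covers it. If the guard is high, all bad decoys are inaccurate, and these include all decoys labelled $k$. Let $A_k$ consist of $j_k$ and the decoys labelled $k$. Then
$$\mathbb P(P\cap A_k=\{j_k\})\ge1-2\delta.$$

*Step 3: this takes many pulls.* The variable $|A_k|-1$ is binomial with mean at least $K/(8n)\ge64$. By Chebyshev's inequality, $|A_k|\ge K/(16n)$ with probability at least $15/16$.

With probability at least $7/8$, the first $T$ types of $j_k$ lie in $E$. Condition on this event, and modify the data by replacing the later observations of $j_k$ with draws from $H$. The observation sequences of the arms in $A_k$ are then i.i.d. So, given $A_k$ and the modified data, $j_k$ is uniform on $A_k$.

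Say that an arm is *opened* at its $(T+1)$-st pull, and let $g=\lceil K/(128n)\rceil$. Run the algorithm on the modified data with the same internal randomness. Let $U$ contain the first $g$ arms of $A_k$ that it opens, or all opened arms of $A_k$ if there are fewer. If it returns exactly one arm of $A_k$, add that arm to $U$.

Since $|U|\le g+1\le K/(64n)$, the probability that $j_k\in U$ and $|A_k|\ge K/(16n)$ is at most $\frac14$. If $j_k\notin U$, the true and modified runs agree up to the $g$-th opening in $A_k$. If there is no such opening, they agree throughout, and then $P\cap A_k\ne\{j_k\}$.

Thus the true run opens at least $g$ arms of $A_k$ with probability at least
$$1-2\delta-\tfrac1{16}-\tfrac18-\tfrac14\ge\tfrac12.$$
The sets $A_k$ are disjoint, so $\mathbb EN\ge ng(T+1)/2\ge K(T+1)/256$. Finally, $\mathbb P$ is a mixture of admissible instances, so the bound holds for one of them. ∎

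### A.7 Upper Bound in Theorem 3

*Sample complexity.* In a given phase, assign each $i\in S$ to a line $(d,c_i^d)$ that maximizes $w^d(c_i^d)$. The arms assigned to line $(d,k)$ are all recorded with the same probability $p=\min\{1,12/w^d(k)\}$.

Sort these arms by decreasing other cell coordinate. The first recorded arm removes itself and all later ones. So at most $(1-p)/p\le w^d(k)/12$ of them survive in expectation.

Since $\sum_{d,k}w^d(k)=6|S|$, at most half of $S$ survives in expectation. Hence $\mathbb EN\le\sum_tK2^{1-t}n_t$. As $\alpha\le\bar t-D$, this is the claimed bound.

*Correctness.* For $j\in P^*$, put $\kappa^d=\lfloor(m_j^d-D)/a\rfloor-1$. Call arm $i$ *$d$-deficient* if $m_i^d<m_j^d-2D-\alpha$. Suppose that in every phase:

1. if $j\in S$, then $\kappa\preceq c_j$;
2. for $d\in\{1,2\}$, no $d$-deficient arm $i$ is recorded with $c_i^d\ge\kappa^d$.

Arm $j$ is eventually removed, so some returned arm has a recorded cell $c\succeq\kappa$. That arm is deficient in neither coordinate, so it covers $j$. An arm that is deficient in both coordinates can be recorded only strictly below $\kappa$, so it is not returned. Hence the output is correct if conditions 1 and 2 hold for all $j\in P^*$.

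Fix a phase $t$ and condition on the past. The estimates $x_i$ are then independent. Let $z_i$ be their centers from Lemma 2, and let $\eta=e^{-n_ta^2/2}\le2^{-t-11}\delta/s$.

Call $x_i$ *wild* if $\|x_i-z_i\|_\infty>\bar t-D$. By Lemma 2, the phase has a wild estimate with probability at most $2^{-t-1}\delta$. For fixed $j$ and $d$, condition 1 fails in coordinate $d$ with probability at most $2\eta$.

For condition 2, a $d$-deficient arm has $z_i^d<m_j^d-D-3a$. So $\lfloor z_i^d/a\rfloor=\kappa^d-\ell$ for some $\ell\ge2$. Let $S_\ell$ be the set of these arms in $S$, and let $h_i=c_i^d-\lfloor z_i^d/a\rfloor$.

An arm $i\in S_\ell$ can violate condition 2 only if $h_i=h$ for some $h\ge\ell$. This implies $x_i^d-z_i^d>(h-1)a$. By Lemma 2, the probability that $h_i=h$ and $x_i$ is not wild is at most $2\eta^{h-1}$.

Let $V_i$ count the other arms $l\in S_\ell$ with $|h_l|\le1$. It is independent of $x_i$ and stochastically dominates $\mathrm{Bin}(|S_\ell|-1,\frac12)$. Therefore $\mathbb E[1/(1+V_i)]\le2/|S_\ell|$.

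If $h_i=h$, then $w^d(c_i^d)\ge2^{-h-1}(1+V_i)$. So $i$ is recorded with probability at most $12\cdot2^{h+1}/(1+V_i)$. The expected number of violations by estimates that are not wild is thus at most
$$\sum_{\ell\ge2}\sum_{h\ge\ell}2\eta^{h-1}\cdot12\cdot2^{h+1}\cdot2=\frac{384\,\eta}{(1-2\eta)^2}\le400\,\eta.$$

Summing over $d$ and $j$, phase $t$ fails with probability at most $2^{-t-1}\delta+804\,s\eta\le2^{-t}\delta$. Summing over $t$ completes the proof. ∎
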